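\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bP}{\mathbb{P}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\title{Decomposing finite two player games:\\
a short proof by transposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the decomposition theorem of Hwang and Rey-Bellet
for two player games with finitely many strategies. The theorem splits the
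space of games, with its standard inner product, into three orthogonal parts:
the anti-potential games, the anti-zero-sum games, and the kernel of the map
that centers the rows and columns of a payoff matrix. That kernel consists of
the games that are both potential and zero-sum, where zero-sum is understood
up to a passive game. The proof rests on one remark: a subspace contains a
matrix and its transpose exactly when it contains the symmetric and the
antisymmetric part of the matrix. No basis is chosen, no dimension is counted
and no potential is constructed, and the same argument covers symmetric and
bi-matrix games. We then deduce (a) the known tests for potential and
zero-sum games, (b) the Rock-Paper-Scissors and Matching Pennies bases, and
(c) the description of null-stable games.
\end{abstract}

\section{Introduction}

Potential games and zero-sum games model opposite kinds of interaction. In
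the first the incentives of the players are aligned \citep{MS96}, and in the
second they are opposed. Both classes are linear subspaces of the space of
games, so one can ask how they are placed relative to each other.
\citet[Theorem 2.7]{HR11} answered this question for finite two player games.
The orthogonal complements of the two classes are orthogonal to each other,
and together they make up the range of the map $\Gamma(A)=PAP$, where $P$
projects onto the tangent space of the simplex. The original proof counts
dimensions, builds bases for the two complements and for the kernel and range
of $\Gamma$, and compares their spans.

Several other approaches are available. \citet{CMOP11} obtain a related
decomposition from the Helmholtz theorem on the graph of strategy profiles.
\citet{SBAN15} and \citet{SB16} expand symmetric games in orthogonal bases of
elementary matrices, and \citet{SK25} do so for bi-matrix games. The shortest
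basis-free treatment we know, and the one closest to ours, is that of
\citet{HR20}. They combine the splitting into common interest and zero-sum
games \citep{KK13} with the rule that the complement of a sum is the
intersection of the complements. This gives a three-part decomposition, even
for many players and continuous strategy sets, whose third part is
\emph{defined} as the intersection of the two classes. To reach the statement
about $\Gamma$ one must still identify this intersection. That can be done
with the tests of \citet{San10} and \citet[Proposition 2]{HR16}, which are
proved separately, by recovering from the payoffs the passive game that has
to be subtracted.

Our observation is that no separate argument is needed. A matrix lies in the
range of $\Gamma$ when it and its transpose are both orthogonal to the
passive games. Adding and subtracting these two conditions gives the
conditions that describe the two complements. The theorem is thereby reduced
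to the single line (\ref{eq:chain}) below. The theorem itself is due to Hwang
and Rey-Bellet, the opening step (\ref{eq:perp}) of our proof is the one used
in \citet{HR20}, and passing to even and odd parts is a standard device. What
we add is the link (\ref{eq:chain}), which makes the remaining steps of the
earlier proofs unnecessary. Apart from it we use only orthogonal complements
and projections in finite dimension.

Results that served as ingredients now become consequences.

\medskip\noindent\textbf{Tests:} A game is potential when $PAP$ is symmetric,
and zero-sum when $PAP$ is antisymmetric, and conversely.

\smallskip\noindent\textbf{Bases:} The anti-potential games are spanned by
Rock-Paper-Scissors games in the symmetric case and by Matching Pennies games
in the bi-matrix case.

\smallskip\noindent\textbf{Stable games:} The null-stable games are the
zero-sum games.

\medskip
Section 2 proves the theorem for symmetric and bi-matrix games and indicates
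the form it takes for finite games with more players. Section 3 derives the
three consequences.

\section{The Orthogonal Decomposition of the Space of Games}

\subsection{Potential, zero-sum, and passive games}

An example shows what is to be proved:
\begin{equation*}
\begin{pmatrix}2&1&3\\0&3&0\\-1&3&1\end{pmatrix}
=\underbrace{\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}}_{\text{anti-potential}}
+\underbrace{\begin{pmatrix}1&-1&0\\-1&1&0\\0&0&0\end{pmatrix}}_{\text{anti-zero-sum}}
+\underbrace{\begin{pmatrix}1&3&2\\0&2&1\\0&2&1\end{pmatrix}}_{\text{potential and zero-sum}}.
\end{equation*}
Centering the rows and columns removes the last term. The other two terms are
the antisymmetric and symmetric parts of what remains.

We use the definitions of \citet{HR11}. A symmetric game with $l$ strategies
is an element of the space $\cL$ of real $l\times l$ matrices, with inner
product $\langle A,B\rangle=\tr(A^TB)$. The symbol $\oplus$ always denotes an
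orthogonal direct sum. If $\cS_+$ and $\cS_-$ are the symmetric and the
antisymmetric matrices, then
\begin{equation}\label{eq:split}
\cL=\cS_-\oplus\cS_+,\qquad B=\tfrac12(B-B^T)+\tfrac12(B+B^T).
\end{equation}
A game is \emph{passive} if a player's own choice has no effect on her
payoff, that is, if each column is constant. Writing $\cI$ for the passive
games, the \emph{potential games} and the \emph{zero-sum games} are
\begin{equation*}
\cM=\cS_++\cI\qquad\text{and}\qquad\cN=\cS_-+\cI .
\end{equation*}
Games in $\cM^\perp$ are called \emph{anti-potential}, and games in
$\cN^\perp$ are called \emph{anti-zero-sum}.

\subsection{The mapping $\Gamma$ and the main theorem}

Let $P=I-\frac1l\one\one^T$, where $\one$ is the vector of ones, and let
$\Gamma(A)=PAP$. Since $P=P^T=P^2$, the map $\Gamma$ is self-adjoint and
idempotent. It is therefore the orthogonal projection of $\cL$ onto
$\{B: PB=B=BP\}$. A matrix is orthogonal to all passive games exactly when
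each of its columns sums to zero, so
\begin{equation}\label{eq:passive}
B\in\cI^\perp\iff PB=B .
\end{equation}

The following is Theorem 2.7 of \citet{HR11}, with their Proposition 2.6
included as (4).

\begin{theorem}\label{thm:main}
For every $l\geq1$,\\
(1) $\cM=\cN^\perp\oplus\ker\Gamma$ and $\cM^\perp=\cN\cap\range\Gamma$;\\
(2) $\cN=\cM^\perp\oplus\ker\Gamma$ and $\cN^\perp=\cM\cap\range\Gamma$;\\
(3) $\cL=\cM^\perp\oplus\cN^\perp\oplus\ker\Gamma$;\\
(4) $\range\Gamma=\cM^\perp\oplus\cN^\perp$ and $\ker\Gamma=\cM\cap\cN$.
\end{theorem}

\begin{proof}
Taking complements in the definitions of $\cM$ and $\cN$ gives the two
orthogonal subspaces
\begin{equation}\label{eq:perp}
\cM^\perp=\cS_-\cap\cI^\perp,\qquad \cN^\perp=\cS_+\cap\cI^\perp .
\end{equation}
For every $B\in\cL$,
\begin{equation}\label{eq:chain}
B\in\range\Gamma
\iff B,\,B^T\in\cI^\perp
\iff B-B^T,\,B+B^T\in\cI^\perp
\iff B\in\cM^\perp\oplus\cN^\perp .
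\end{equation}
The first step is (\ref{eq:passive}) for $B$ and for $B^T$, the second holds
in any subspace, and the third is (\ref{eq:split}) with (\ref{eq:perp}).
Since $\cL=\range\Gamma\oplus\ker\Gamma$, this proves (3).

In (3) the complement of each summand is the sum of the other two, which is
the first identity of (1), (2) and (4). Intersecting these three identities
in pairs gives the remaining three.
\end{proof}

\subsection{Bi-matrix games}

A bi-matrix game is a pair of real $l_r\times l_c$ matrices. As in
\citet{HR11}, we write it as one square matrix and replace $P$ by a block
diagonal projection:
\begin{equation*}
(A,B)=\begin{pmatrix}O&A\\B^T&O\end{pmatrix},\qquad
\bP=\begin{pmatrix}P_r&O\\O&P_c\end{pmatrix},
\end{equation*}
where $P_r$ and $P_c$ are the matrices $P$ of sizes $l_r$ and $l_c$. Let
$\cL^2$ be the space of these games, with the trace inner product, and put
$\Gamma(X)=\bP X\bP$. A game is passive if the columns of $A$ and of $B^T$
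are constant. The potential and zero-sum games are those of the form $(S,S)$
and $(S,-S)$, respectively, plus a passive game.

\begin{corollary}\label{cor:bi}
For all $l_r,l_c\geq1$, Theorem \ref{thm:main} holds in $\cL^2$.
\end{corollary}

\begin{proof}
We have $(A,B)^T=(B,A)$, so (\ref{eq:split}) holds in $\cL^2$ with
$\cS_\pm=\{(S,\pm S)\}$. The map $\Gamma$ sends $\cL^2$ to itself, and
$\bP=\bP^T=\bP^2$. Finally, $X=(A,B)$ is orthogonal to the passive games
exactly when the columns of $A$ and of $B^T$ sum to zero, that is, when
$\bP X=X$. This is (\ref{eq:passive}), and the proof above applies word for
word.
\end{proof}

\subsection{Games with $n$ players}

Only the first step of (\ref{eq:chain}) used the form of the passive games,
and this suggests how to treat $n\geq2$ players with finite strategy sets.
Give the games $u=(u_1,\dots,u_n)$ the inner product
$\sum_i\sum_s u_i(s)v_i(s)$. Let $\cS_+$ be the games with
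$u_1=\dots=u_n$. Its orthogonal complement $\cS_-$ consists of the games with
$\sum_iu_i=0$. Let $\cI$ be the games in which each $u_i$ is independent of
$s_i$, and define $\cM$ and $\cN$ as before. The role of transposition is
taken by the reflection $\tau$ that equals $\pm1$ on $\cS_\pm$, namely
$(\tau u)_i=\frac2n\sum_ju_j-u_i$.

\begin{proposition}
For finite $n$-player games, Theorem \ref{thm:main} holds with
$\cK=\cI+\tau\cI$ in place of $\ker\Gamma$ and $\cK^\perp$ in place of
$\range\Gamma$.
\end{proposition}

\begin{proof}
Since $\tau$ is self-adjoint, $u\in\cK^\perp$ if and only if
$u,\tau u\in\cI^\perp$. This is the first step of (\ref{eq:chain}), with
$\tau u$ for $B^T$. The rest of the proof is unchanged.
\end{proof}

This recovers the finite case of the decomposition in
\citet[Theorem 2.1]{HR20}, who also characterize $\cM\cap\cN$. For two
players it shows that the games which are both potential and zero-sum are the
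sums of a passive game and the transpose of a passive game.

\section{Applications}

The results of this section are known \citep{San10,HR11}. None of them was
used above.

\subsection{Tests for potential and zero-sum games}

\begin{corollary}\label{cor:test}
The components of $A\in\cL$ in $\cM^\perp$, $\cN^\perp$ and $\ker\Gamma$ are
\begin{equation*}
\tfrac12P(A-A^T)P,\qquad \tfrac12P(A+A^T)P,\qquad A-PAP .
\end{equation*}
Thus $A$ is a potential game if and only if $PAP$ is symmetric, and a
zero-sum game if and only if $PAP$ is antisymmetric. The same holds in
$\cL^2$ with $\bP$ for $P$.
\end{corollary}

\begin{proof}
Apply (\ref{eq:chain}) to $B=PAP$. A game lies in $\cM$ exactly when its
component in $\cM^\perp$ vanishes, and likewise for $\cN$.
\end{proof}

\subsection{Bases}

Let $e_1,e_2,\dots$ be the standard unit vectors of the appropriate size, and
put $F^{(ij)}=(e_i-e_1)(e_j-e_1)^T$ for $i,j\geq2$. The game
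$F^{(ij)}-F^{(ji)}$ with $i\neq j$ is Rock-Paper-Scissors on the strategies
$\{1,i,j\}$. The game $(F^{(ij)},-F^{(ij)})$ is Matching Pennies on
$\{1,i\}\times\{1,j\}$. In both, all other payoffs are zero.

\begin{corollary}
In $\cL$, the games $F^{(ij)}-F^{(ji)}$ with $2\leq i<j\leq l$ form a basis
of $\cM^\perp$, and the games $F^{(ij)}+F^{(ji)}$ with $2\leq i\leq j\leq l$
form a basis of $\cN^\perp$. In $\cL^2$, bases of $\cM^\perp$ and $\cN^\perp$
are given by $(F^{(ij)},-F^{(ij)})$ and $(F^{(ij)},F^{(ij)})$, respectively,
with $2\leq i\leq l_r$ and $2\leq j\leq l_c$.
\end{corollary}

\begin{proof}
A matrix $B$ with zero row and column sums is determined by its entries
$b_{ij}$ with $i,j\geq2$. Hence $B=\sum_{i,j\geq2}b_{ij}F^{(ij)}$, and the
$F^{(ij)}$ form a basis of the space of such matrices. By (\ref{eq:perp}) and
(\ref{eq:chain}), $\cM^\perp$ and $\cN^\perp$ consist of the antisymmetric
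and the symmetric elements of $\range\Gamma$. In $\cL$ these are the matrices
$B$ as above with $b_{ij}=-b_{ji}$ and with $b_{ij}=b_{ji}$. In $\cL^2$ they
are the pairs $(B,-B)$ and $(B,B)$.
\end{proof}

\subsection{Stable games}

A game $A\in\cL$ is \emph{stable} if $z^TAz\leq0$ for all $z$ in the range of
$P$, and \emph{null-stable} if equality always holds \citep{HS09}. For
bi-matrix games one uses $\bP$.

\begin{corollary}
A symmetric or bi-matrix game is null-stable if and only if it is zero-sum.
A bi-matrix game is stable if and only if it is zero-sum.
\end{corollary}

\begin{proof}
The form $x^TPAPx$ vanishes identically exactly when $PAP$ is antisymmetric,
and the same is true with $\bP$. So the first claim follows from Corollary
\ref{cor:test}. For a bi-matrix game $(A,B)$ the form at $(x,y)$ equals
$x^TP_r(A+B)P_c\,y$. It changes sign with $y$, so it is everywhere
nonpositive only if it is identically zero.
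\end{proof}

\section{Conclusion}

For finite two player games, the decomposition theorem expresses the fact
that the conditions $B,B^T\in\cI^\perp$ and $B\pm B^T\in\cI^\perp$ are the
same. Read in the first form, they describe the range of $\Gamma$. Read in
the second, they describe the anti-potential and anti-zero-sum games. The
tests, the bases and the description of null-stable games all follow from
this identification.

\end{document}
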